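# A length dichotomy for slope-based centering in continuous trajectories for linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trajectory of Sun and Liao adds a centering term to the affine scaling direction only where that direction already decreases the logarithmic barrier. We ask where centering must act to make such a trajectory short in the barrier metric. Suppose that the normalized centering weight is a fixed, nonnegative, locally Lipschitz function of the barrier's slope along the affine scaling direction, and that it preserves strict descent. We prove that the length is polynomially bounded, for all problems and interior starting points, if and only if this weight is positive at slope zero. The lower bound uses a problem with short data on which the barrier is almost constant along an exponentially long affine scaling trajectory. A variant shows that the Sun–Liao trajectory, with any locally Lipschitz gain, can be exponentially long without ever centering.

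*Key words and phrases.* Linear programming, interior point, affine scaling, centering, Riemannian length.

## 1. Introduction

We study the linear programming problem

$$\min\ c^Tx\quad \text{s.t.}\quad Ax=b,\ x\ge 0, \tag{1}$$

with $A\in\mathbb R^{m\times n}$. For a feasible $x>0$, let $X=\operatorname{diag}(x)$, let $P$ be the orthogonal projector onto $\ker AX$, and let $e$ be the all-ones vector. Put

$$u=PXc,\qquad v=Pe,\qquad \sigma=e^Tu=u^Tv,\qquad \rho=\sigma/\|u\|.$$

Then $-Xu$ is the affine scaling direction and $Xv$ is the centering direction. The number $\rho$ is the slope of the barrier $F(x)=-\sum_i\ln x_i$ along the normalized affine scaling direction. It vanishes exactly when the two directions are orthogonal in the Hessian metric of $F$. A feedback $\mu(x)\ge0$ combines them into the ODE

$$\dot x=-X(u-\mu v),\qquad x(0)=x^0. \tag{2}$$

Sun and Liao [16] proved convergence to an optimal solution for the feedback

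$$\mu=\alpha(x)\max\{0,-\sigma\},\qquad \alpha(x)=\frac{\|Xu\|}{|\sigma|\,\|Xv\|+2}. \tag{3}$$

Rule (3) is a switch, which is on exactly when $\rho<0$. Does such a switch prevent exponentially long trajectories, at least when the gain $\alpha$ is large? If not, at which slopes must one center?

The closest earlier work falls into three groups.

a) *No centering.* Affine scaling trajectories were analyzed by Bayer and Lagarias [7] and by Adler and Monteiro [1]. Megiddo and Shub [12] showed that they can pass near all vertices of a Klee–Minty cube [11]. This does not answer our question for large gains, because a trajectory that leaves a vertex along an edge decreases the barrier and so turns the switch on.

b) *Polynomial methods with centering.* Gonzaga [10] showed that the standard primal search directions are combinations of two vectors, with weights set by a penalty parameter or an objective bound. Barnes, Chopra and Jensen [6] made affine scaling polynomial by inserting centering steps. Monteiro [13] studied potential reduction trajectories.

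c) *Geometric measures of complexity.* Length in the barrier metric is the continuous counterpart of the number of short steps; see Nesterov and Todd [15] and Nesterov and Nemirovski [14]. Central paths whose approximation needs exponentially many line segments were constructed in [2, 4], using data with exponentially many bits.

We show that a single slope decides the question. Let $\mu=\varphi(\rho)\|u\|$, where $\varphi\ge0$ is locally Lipschitz and satisfies the descent condition $\rho\varphi(\rho)<1$. Under the standard assumptions of Section 2, Theorem 3.11 gives the following dichotomy.

- If $\varphi(0)>0$, the optimality gap falls to a fraction $\eta$ of its initial value within length $O_\varphi(n^2\ln^2(4R/\eta))$. Here $R$ measures how badly $x^0$ is centered, and $\ln R$ is polynomially bounded in the input size.
- If $\varphi(0)=0$, halving the gap can take length $\Omega(2^{n/4})$, with data and starting point of $O(n)$ bits per entry.

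Rule (3) stops centering exactly at the decisive slope. Theorem 3.9 gives an exponentially long affine scaling trajectory along which the barrier increases for all time, so the switch never turns on. Its length is of order $\sqrt R$, which Theorem 3.4 shows to be the largest possible order for a descent rule, up to an additive $O(n)$. To our knowledge, neither the dichotomy nor such a monotone example with short data was known.

Section 2 fixes the definitions. Section 3 proves the upper bounds, the lower bounds and the dichotomy. Section 4 applies them to specific rules, and Section 5 concludes.

## 2. Preliminaries and definitions

Let $\mathscr P$ be the feasible set of (1) and $\mathscr P^+=\{x\in\mathscr P:x>0\}$. We keep the hypotheses of [16] throughout.

**Assumption 2.1.** The starting point $x^0$ lies in $\mathscr P^+$, the optimal set is nonempty and bounded, $A$ has full row rank, and $c\notin\operatorname{range}A^T$.

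Hence $u\ne0$ on $\mathscr P^+$, and the sublevel sets of $c^Tx$ in $\mathscr P$ are compact. Fix an optimal $x^*$, and put $g(x)=c^T(x-x^*)$, $g_0=g(x^0)$ and $X_0=\operatorname{diag}(x^0)$. Note that $g>0$ on $\mathscr P^+$, $\|v\|\le\sqrt n$ and $|\rho|\le\sqrt n$. With $\xi=u-\mu v$, solutions of (2) satisfy

$$\dot g=-u^T\xi=-\|u\|^2+\mu\sigma,\qquad \dot F=\sigma-\mu\|v\|^2. \tag{4}$$

**Definition 2.2.** A *descent rule* for a given problem is a locally Lipschitz function $\mu:\mathscr P^+\to[0,\infty)$ such that $\mu\sigma\le(1-\gamma)\|u\|^2$ for some constant $\gamma>0$. A *profile* is a locally Lipschitz function $\varphi:\mathbb R\to[0,\infty)$ such that $\rho\varphi(\rho)<1$ for all $\rho$.

Rule (3) is a descent rule, and it remains one for any locally Lipschitz gain $\alpha\ge0$. Since $|\rho|\le\sqrt n$, a profile defines a descent rule $\mu=\varphi(\rho)\|u\|$ on every problem.

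For $0<\eta<1$, let $T$ be the time at which $g=\eta g_0$, which exists by Lemma 3.1. Define

$$\ell(\eta)=\int_0^T\|X^{-1}\dot x\|\,dt=\int_0^T\|\xi\|\,dt,$$

$$R=\max\{e^TX_0^{-1}x:\ x\in\mathscr P,\ c^Tx\le c^Tx^0\},\qquad L=\ln(4R/\eta).$$

We have $R\ge n$, with equality if $x^0$ is on the central path. Since $R$ is the value of a linear program, $\ln R$ is polynomially bounded in the encoding length of rational $(A,b,c,x^0)$.

## 3. The length of the trajectory

### 3.1. Basic properties

In this subsection $\mu$ is any descent rule. Along the solution of (2), define

$$\dot\theta=-\mu\theta,\quad\theta(0)=1,\qquad \dot\lambda=1-\mu\lambda,\quad\lambda(0)=0.$$

Then $0<\theta\le1$ and $\frac d{dt}(\lambda/\theta)=1/\theta$, and we have $\theta t\le\lambda\le t$. Relation (5) below is the Legendre representation of [7], essentially in the form used in [13] and [16, Proposition 4].

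**Lemma 3.1.** *The solution of (2) exists in $\mathscr P^+$ for all $t\ge0$, and $g\to0$. Moreover,*

$$X^{-1}e-\theta X_0^{-1}e-\lambda c\in\operatorname{range}A^T, \tag{5}$$

$$\lambda g\le n+\theta R,\qquad g\le(n+\theta R)\|u\|, \tag{6}$$

*and $|F(x(t))-F(x^0)|\le nL$ for $0\le t\le T$.*

*Proof:* We work first on the maximal interval of existence. Let $p(t)$ be the vector in (5). Modulo $\operatorname{range}A^T$,

$$\tfrac d{dt}X^{-1}e=X^{-1}P(Xc-\mu e)\equiv c-\mu X^{-1}e.$$

Thus $\dot p\equiv-\mu p$ and $p(0)=0$, which proves (5). Taking inner products of $p$ with $x^*-x$ and $x^0-x$ gives

$$e^TX^{-1}x^*+\lambda g\le n+\theta R,\qquad e^TX^{-1}x^0\le2n+\lambda g_0. \tag{7}$$

This includes the first part of (6). Next, $g=u^T(e-X^{-1}x^*)$. With $\beta=e^TX^{-1}x^*\in[0,n+\theta R]$,

$$\|e-X^{-1}x^*\|^2\le n-2\beta+\beta^2\le(n+\theta R)^2,$$

which gives the second part.

The solution stays in a compact sublevel set, and $x_i\ge x_i^0/(2n+tg_0)$ by (7). It therefore exists for all $t\ge0$. Also $\dot g\le-\gamma g^2/(2R)^2$, so $g\to0$.

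For $t\le T$, (6) gives $\lambda g_0\le2R/\eta$. Hence $\sum_i x_i^0/x_i\le4R/\eta$, while $\sum_i x_i/x_i^0\le R$. The bound on $F$ follows. □

Let $T_1$ be the largest $t\in[0,T]$ with $\theta(t)R\ge n$. By the definition of $\theta$,

$$\int_0^{T_1}\mu\,dt\le\ln(R/n)\le L. \tag{8}$$

Once this much centering has accumulated, the rest of the trajectory is short.

**Lemma 3.2.** $\int_{T_1}^T\|\xi\|\,dt\le n+2n\ln(1/\eta)\le2nL$.

*Proof:* Assume $T_1<T$, so that $\theta R\le n$ on $[T_1,T]$. The component of $\xi$ along $u$ has norm $-\dot g/\|u\|\le-2n\dot g/g$ by (6). Its integral is at most $2n\ln(1/\eta)$.

Applying $PX$ to (5) gives $v=\lambda u+\theta PX_0^{-1}x$. So the component of $\xi$ orthogonal to $u$ has norm at most $\mu\theta R=-R\dot\theta$. Its integral is at most $n$. □

Since $\|\xi\|\le\|u\|+\sqrt n\,\mu$, Lemma 3.2 and (8) give

$$\ell(\eta)\le\int_0^{T_1}\|u\|\,dt+3nL. \tag{9}$$

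**Lemma 3.3.** $|\dot\rho|\le\sqrt n\,\|\xi\|$.

*Proof:* Put $\Xi=\operatorname{diag}(\xi)$. Differentiating $Xu\in\ker A$ and $c-X^{-1}u\in\operatorname{range}A^T$ gives

$$X(\dot u-\Xi u)\in\ker A,\qquad X^{-1}(\dot u+\Xi u)\in\operatorname{range}A^T.$$

These vectors are orthogonal, so $\|\dot u\|=\|\Xi u\|\le\|\xi\|\|u\|$. The derivative of $u/\|u\|$ therefore has norm at most $\|\xi\|$. Since $\rho=e^Tu/\|u\|$, the claim follows. □

### 3.2. Upper bounds

The first bound holds for all descent rules. It uses a $1/t$ estimate that is standard for Hessian gradient flows, which here means $\mu=0$ [5].

**Theorem 3.4.** *For every descent rule,*

$$\ell(\eta)\le(3\sqrt R+2n)\bigl(1+\ln(1/\eta)\bigr).$$

*Proof:* From $\|\xi\|^2=-\dot g-\mu v^T\xi$ we obtain $\|\xi\|\le\sqrt{-\dot g}+\sqrt n\,\mu$.

On $[0,T_1]$, (6) gives $\theta tg\le2\theta R$. Thus $g\le\min\{g_0,2R/t\}$ and $T_1\le2R/(\eta g_0)$. It follows that $\int_0^{T_1}g\,dt\le2R(1+\ln(1/\eta))$, and

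$$\int_0^{T_1}\sqrt{-\dot g}\,dt\le\Bigl(\int_0^{T_1}\frac{-\dot g}{g}\,dt\int_0^{T_1}g\,dt\Bigr)^{1/2}\le\sqrt{2R}\,\bigl(1+\ln(1/\eta)\bigr).$$

By (8), the term $\sqrt n\,\mu$ contributes at most $\sqrt n\ln(R/n)\le\sqrt R$. Lemma 3.2 covers $[T_1,T]$. □

Centering in an arbitrarily thin band around slope zero makes the dependence on $R$ polylogarithmic.

**Theorem 3.5.** *Let $\mu$ be a descent rule and let $0<\varepsilon,\kappa\le1$.*

*(a) If $\mu\ge\kappa\|u\|$ wherever $|\rho|\le\varepsilon$, then $\ell(\eta)\le 9n^2L^2/(\kappa\varepsilon^2)$.*

*(b) If $\mu\ge\varepsilon\|u\|-\sigma$ everywhere, then $\ell(\eta)\le6nL/\varepsilon$.*

*Proof:* (a) Let $B=\{t\in[0,T_1]:|\rho|\le\varepsilon\}$. By (8),

$$\int_B\|u\|\,dt\le L/\kappa,\qquad \int_B\|\xi\|\,dt\le2\sqrt n\,L/\kappa. \tag{10}$$

Call a connected component of $\{t\in[0,T_1]:\rho\ne0\}$ an *excursion* if it is not contained in $B$. An excursion other than $[0,T_1]$ has an endpoint where $\rho=0$. By Lemma 3.3, it then contains a subinterval of $B$ on which the trajectory has length at least $\varepsilon/\sqrt n$. By (10), the number $J$ of excursions satisfies $J\le2nL/(\kappa\varepsilon)$. This bound is at least 1, so it also holds if $[0,T_1]$ is an excursion.

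On an excursion $I$, the sign of $\sigma$ is constant. Thus (4) and Lemma 3.1 give

$$\int_I|\sigma|\,dt\le2nL+n\int_I\mu\,dt.$$

Outside $B$ we have $\|u\|\le|\sigma|/\varepsilon$. Therefore

$$\int_0^{T_1}\|u\|\,dt\le\frac L\kappa+\frac{2nLJ+nL}{\varepsilon}\le\frac{6n^2L^2}{\kappa\varepsilon^2},$$

and (9) gives the result.

(b) By (4), $\varepsilon\|u\|\le\sigma+\mu\le\dot F+(n+1)\mu$. Integration gives $\int_0^{T_1}\|u\|\,dt\le3nL/\varepsilon$. Now apply (9). □

### 3.3. A long trajectory with an almost constant barrier

The preceding proof charges length to changes of the barrier. We now build a trajectory that travels far while the barrier hardly changes.

Fix $k\ge15$ and $N=2k$. Put

$$a_j=2^{k-j-1}+\tfrac34\,2^{j-k}\quad(1\le j\le k),\qquad a_j=1\quad(k<j\le N+1).$$

With variables $z_0,\dots,z_N$ and the convention $z_{N+1}=0$, consider

$$(\mathrm{LP}_k)\qquad\min\ -2z_0\quad\text{s.t.}\quad|z_{j-1}|\le z_j+a_j,\quad1\le j\le N+1.$$

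Chains of such folding constraints come from Klee and Minty [11] and from the approximation of the disc by Ben-Tal and Nemirovski [8], whose conditioning is studied in [9]. Here the first $k$ folds produce an approximation of a parabola. The remaining folds damp the oscillation of the barrier.

Write

$$r_j=z_j+a_j,\qquad x_j^\pm=r_j\pm z_{j-1},\qquad d_j=x_j^+x_j^-=r_j^2-z_{j-1}^2.$$

In the $n=4k+2$ slacks $x_j^\pm\ge0$, the problem has the form (1), with objective $x_1^--x_1^+$ and equations

$$x_j^++x_j^--x_{j+1}^++x_{j+1}^-=2a_j\quad(1\le j\le N),\qquad x_{N+1}^++x_{N+1}^-=2.$$

We identify $x$ with $z$, so that $F=-\sum_j\ln d_j$. Sums over $j$ run from $1$ to $N+1$.

Let $S_j=(2^{k-j}-2^{j-k})/2$ for $0\le j\le k$, let $S_j=0$ for $j>k$, and let $C_j=\sqrt{1+S_j^2}$. Direct calculation gives

$$S_j+a_j=C_{j-1}\quad(1\le j\le N+1),\qquad a_j-S_j=\tfrac54\,2^{j-k}\quad(1\le j\le k). \tag{11}$$

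The starting point is $z^0=(-S_0,S_1,\dots,S_N)$. There every $d_j$ equals 1, and every slack is a power of two in $[2^{-k},2^k]$. The entries of $A$ and $c$ lie in $\{0,\pm1\}$, and those of $b$ have $O(k)$ bits.

Feasible points satisfy $|z_{j-1}|\le r_j\le\sum_ia_i\le2^k$. The columns of the variables $x_j^+$ form a nonsingular triangular matrix, and the objective is not constant. Hence Assumption 2.1 holds. Every feasible slack is at most $2^{k+1}$, and $\sum_i1/x_i^0=2\sum_jC_{j-1}\le2^{k+2}$. Therefore

$$R\le8\cdot4^k. \tag{12}$$

The construction rests on the telescoping identity

$$z_0^2+\sum_jd_j=\sum_j(2a_jz_j+a_j^2).$$

It shows that $(z_0+S_0)^2+\sum_jd_j$ is an affine function of $z$. Its gradient at $z^0$ is $\sum_j\nabla d_j(z^0)=-\nabla F(z^0)$, so it differs from $e^TX_0^{-1}x$ by a constant.

By (5), the trajectory of any descent rule minimizes $\theta e^TX_0^{-1}x+\lambda c^Tx+F$ at each time. It therefore equals $z(\theta,s)$, where $s=\lambda/\theta-S_0$ and

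$$z(\theta,s)=\operatorname*{argmin}_{z\in\mathscr P^+}\ \Bigl\{\theta(z_0-s)^2+\sum_j(\theta d_j-\ln d_j)\Bigr\}. \tag{13}$$

The function in (13) is $F$ plus an affine function. Its minimizer is thus unique and smooth in $(\theta,s)$. With $y_j=1/d_j-\theta$, the optimality conditions are

$$\theta(s-z_0)=z_0y_1,\qquad r_jy_j=z_jy_{j+1}\quad(1\le j\le N). \tag{14}$$

Put $\pi_j=z_{j-1}/r_j\in(-1,1)$ and $\Pi=\pi_1\cdots\pi_{N+1}$. Since $r_{N+1}=1$, conditions (14) give

$$r_jy_j=\pi_{j+1}\cdots\pi_{N+1}\,y_{N+1},\qquad\theta(s-z_0)=\Pi\,y_{N+1}. \tag{15}$$

**Lemma 3.6.** *Let $Q=[0.95,1]\times[-S_0,S_0]$. For $(\theta,s)\in Q$, the point $z(\theta,s)$ satisfies*

$$|z_0-s|\le0.1,\qquad0.9\le d_j\le1.1\quad(1\le j\le N+1). \tag{16}$$

*It also satisfies $r_j\ge0.94$ for all $j$, $|z_N|\le0.1$, $0\le y_{N+1}\le0.061$, and*

$$|\pi_{k+1}|\le\tfrac13,\qquad|\pi_j|\le\tfrac19\quad(k+2\le j\le N+1). \tag{17}$$

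*Proof:* We show that (16) implies the other bounds and also its own strict version. The subset of $Q$ where (16) holds is then open and closed in $Q$. It contains $(1,-S_0)$, so it equals $Q$.

Assume (16). Then $r_j=(z_{j-1}^2+d_j)^{1/2}\ge0.94$. Put $\delta_j=0.1(1+2^{j-k})$, so that $|z_0|\le S_0+\delta_0$. If $1\le j\le k$ and $|z_{j-1}|\le S_{j-1}+\delta_{j-1}$, then $C_{j-1}\ge2^{k-j}$ gives

$$r_j\le C_{j-1}+0.05/C_{j-1}+\delta_{j-1}\le C_{j-1}+\delta_j.$$

By (11),

$$-S_j+0.94-\tfrac54\,2^{j-k}\le z_j\le S_j+\delta_j.$$

Induction yields $|z_j|\le S_j+\delta_j$ for $j<k$, and $|z_k|\le0.31$. For $k<j\le N$, a second induction gives $0.94\le r_j\le(0.31^2+1.1)^{1/2}<1.1$, and hence $|z_j|\le0.1$.

This proves (17). It also gives $0.99\le d_{N+1}\le1$ and $0\le y_{N+1}\le0.061$. Now (15) yields $|z_0-s|\le9^{-k}$, and $|y_j|\le0.008$ for $j\le N$. For these $j$ we have $0.942\le1/d_j\le1.008$. All inequalities in (16) are therefore strict. □

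**Proposition 3.7.** *At every point $z(\theta,s)$ with $(\theta,s)\in Q$,*

$$1\le\|u\|\le2,\qquad|\sigma|\le3^{-k}.$$

*Proof:* Let $H$ be the Hessian of $F$ in the variables $z$. For a direction $p=(p_0,\dots,p_N)$, put $p_{N+1}=0$ and $\|p\|_z=H[p,p]^{1/2}$. This norm is the Euclidean norm of the relative change of the slacks. Thus $|DF[p]|\le\sqrt n\,\|p\|_z$, and $z\pm p$ is feasible when $\|p\|_z\le1$. The latter fact gives

$$\|p\|_\infty\le2^k\|p\|_z. \tag{18}$$

The affine scaling direction $f$ is characterized by $H[f,p]=2p_0$ for all $p$. It satisfies $\|f\|_z=\|u\|$ and $DF[f]=\sigma$.

We compare $f$ with the direction $h$ given by $h_0=1$ and $h_j=\pi_1\cdots\pi_j$ for $1\le j\le N$. By construction,

$$Dd_j[h]=0\quad(j\le N),\qquad Dd_{N+1}[h]=-2\Pi.$$

Differentiating $F$ twice gives

$$H[h,p]=\sum_j\frac{Dd_j[h]\,Dd_j[p]}{d_j^2}-2\sum_j(\theta+y_j)(h_jp_j-h_{j-1}p_{j-1}).$$

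The terms containing $\theta$ telescope to $2\theta p_0$. Hence

$$H[h-\theta f,p]=\frac{4\Pi z_Np_N}{d_{N+1}^2}-2\sum_jy_j(h_jp_j-h_{j-1}p_{j-1}). \tag{19}$$

By (17), $|\Pi|\le9^{-k}/3$. The product of all but one of the $|\pi_i|$ is at most $3\cdot9^{-k}$. So (15) gives

$$|y_jh_j|\le|y_jh_{j-1}|=\frac{y_{N+1}}{r_j}\prod_{i\ne j}|\pi_i|\le\frac{9^{-k}}5.$$

The right side of (19) is therefore at most $(N+1)9^{-k}\|p\|_\infty$ in absolute value. Taking $p=h$ gives $1.89\le\|h\|_z^2\le2.01$. Taking $p=h-\theta f$ and using (18) gives

$$\|h-\theta f\|_z\le(2k+1)(2/9)^k.$$

These two estimates imply $1\le\|u\|\le2$.

Finally, $|DF[h]|=2|\Pi|/d_{N+1}\le9^{-k}$. Thus

$$0.95\,|\sigma|\le9^{-k}+\sqrt{4k+2}\,(2k+1)(2/9)^k.$$

The quantity $\sqrt{4k+2}\,(2k+1)(2/3)^k$ is below $0.56$ at $k=15$ and decreases thereafter. Hence $|\sigma|\le3^{-k}$. □

### 3.4. Lower bounds and the dichotomy

**Theorem 3.8.** *Let $k\ge15$ and $0<\kappa\le2$. Let $\mu$ be a descent rule for $(\mathrm{LP}_k)$ such that $\mu\le\kappa\|u\|$ wherever $|\rho|\le3^{-k}$. Then the trajectory from $z^0$ satisfies*

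$$\ell(1/2)\ge\min\{2^{k-3},\,1/(80\kappa)\}.$$

*Proof:* Put $t_*=\min\{2^{k-2},1/(40\kappa)\}$. We always have $\theta\le1$ and $s\ge-S_0$. While $t\le t_*$ and $(\theta,s)$ remains in $Q$, Proposition 3.7 gives $\mu\le2\kappa$. Consequently,

$$\theta\ge\exp(-1/20)>0.95,\qquad s\le-S_0+2^{k-2}/0.95<-2.$$

So $(\theta,s)$ stays in $Q$ on $[0,t_*]$, and $z_0<-1$ there.

The point $(S_0,\dots,S_N)$ is feasible, so an optimal point has $z_0^*\ge S_0$. On $[0,t_*]$ we therefore have

$$g=2(z_0^*-z_0)>z_0^*+S_0=g_0/2.$$

On the same interval, $\|\xi\|\ge u^T\xi/\|u\|=\|u\|-\mu\rho\ge1/2$. Hence $\ell(1/2)\ge t_*/2$. □

For one-sided rules, one more variable removes every restriction on the size of the gain. Let $(\mathrm{LP}_k^+)$ be $(\mathrm{LP}_k)$ with an additional variable $w\ge0$ that has cost 1, occurs in no equation, and starts at $w^0=1$. It has $n=4k+3$ variables and satisfies Assumption 2.1.

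**Theorem 3.9.** *Let $k\ge15$. Along the affine scaling trajectory of $(\mathrm{LP}_k^+)$ from $(z^0,1)$, we have $\sigma>0$ for all $t\ge0$, and*

$$\ell(1/2)\ge2^{k-2}\ge\sqrt R/12.$$

*This curve is the trajectory of every descent rule that vanishes where $\sigma>0$. In particular, it is the trajectory of the Sun–Liao rule (3) with any locally Lipschitz gain $\alpha\ge0$.*

*Proof:* For $\mu=0$ the system decouples into $z(t)=z(1,t-S_0)$ and $w(t)=1/(1+t)$. Thus $\sigma=\sigma_z+1/(1+t)$, where $\sigma_z=\frac d{dt}F(z(t))$ refers to $(\mathrm{LP}_k)$. For $t\le2S_0<2^k$, Proposition 3.7 gives

$$\sigma\ge(1+2^k)^{-1}-3^{-k}>0.$$

For later times we solve (14) backwards with $\theta=1$. Given $\zeta\in[0,1)$, put $z_N=\zeta$ and $y_{N+1}=\zeta^2/(1-\zeta^2)$. For $j=N,\dots,1$, put

$$y_j=\frac{z_j}{z_j+a_j}\,y_{j+1},\qquad z_{j-1}=\Bigl((z_j+a_j)^2-\frac1{1+y_j}\Bigr)^{1/2}.$$

These quantities are defined because $a_j\ge1$. By backward induction, they are nonnegative, continuous and strictly increasing in $\zeta$. The resulting point is strictly feasible and satisfies (14) with $s=z_0(1+y_1)$.

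At $\zeta=0$, (11) gives $z_j=S_j$ and $s=S_0$. As $\zeta\to1$, every $y_j$ tends to infinity, and so does $s$. We have thus parametrized $z(1,s)$ for all $s\ge S_0$. Since $F(z)=\sum_j\ln(1+y_j)$ increases with $\zeta$, we get $\sigma_z\ge0$ and hence $\sigma>0$ for $t\ge2S_0$.

For $t\le2^{k-2}$, the speed is at least 1 and $z_0<-1$. The gap then exceeds $2z_0^*+2$, which is more than half of $g_0=2(z_0^*+S_0)+1$. Hence $\ell(1/2)\ge2^{k-2}$. On the initial sublevel set $w\le1+3\cdot2^k$, so (12) extends to $R\le9\cdot4^k$. The last assertion follows from uniqueness for (2). □

Long steps do not help in following this curve. We count segments through the oscillation of a linear form, in the spirit of [2, 3].

**Corollary 3.10.** *Let $x(t)$ be the trajectory of Theorem 3.9, and let $i$ be an integer with $1\le i\le k-2$. Let $\tilde x(t)$ be a continuous monotone parametrization of a polygonal path such that, componentwise,*

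$$2^{-i}x(t)\le\tilde x(t)\le2^ix(t)\qquad(0\le t\le2S_0).$$

*Then the path has at least $2^{k-i-2}$ segments.*

*Proof:* For $0\le j\le k-3$, put $M_j=2^{k-j-1}-\frac32(1+2^{j-k})>0$. For $j\ge1$ we have $M_j=M_{j-1}-a_j$. If $|z_{j-1}|\ge M_{j-1}$, feasibility gives $z_j\ge M_j$. If $z_{j-1}=0$, then (16) gives $z_j\le\sqrt{1.1}-a_j\le-M_j$.

The coordinate $z_0$ moves from $-S_0\le-M_0$ to $S_0\ge M_0$. By induction and continuity, there are $2^j+1$ successive times at which $|z_j|\ge M_j$ and the sign of $z_j$ alternates.

Take $j=k-i-2$, so that $M_j\ge2^i$. At those times the larger of $x_{j+1}^\pm$ is at least $2^{i+1}$, and the smaller is at most $1.1\cdot2^{-i-1}$. Hence $\tilde x_{j+1}^+-\tilde x_{j+1}^-$ has the sign of $z_j$, and changes sign at least $2^j$ times. A linear form changes sign at most $K$ times along a polygonal path with $K$ segments. □

We can now answer the question of the introduction.

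**Theorem 3.11.** *Let $\varphi$ be a profile and let $\mu=\varphi(\rho)\|u\|$.*

*(a) If $\varphi(0)>0$, there is a constant $C_\varphi$ such that*

$$\ell(\eta)\le C_\varphi\,n^2\ln^2(4R/\eta)$$

*for all $\eta\in(0,1)$ and all problems and starting points satisfying Assumption 2.1.*

*(b) If $\varphi(0)=0$, then for all sufficiently large $k$, the trajectory of $(\mathrm{LP}_k)$ from $z^0$ satisfies*

$$\ell(1/2)\ge2^{k-3}\ge\sqrt R/24,\qquad\text{where } n=4k+2.$$

*Thus $\ell(\eta)$ is bounded by a polynomial in $\ln(1/\eta)$ and the encoding length of $(A,b,c,x^0)$ if and only if $\varphi(0)>0$.*

*Proof:* (a) By continuity, $\varphi\ge\kappa$ on $[-\varepsilon,\varepsilon]$ for some $\varepsilon,\kappa\in(0,1]$. Apply Theorem 3.5(a).

(b) Choose $K>0$ with $\varphi(\rho)\le K|\rho|$ on $[-1,1]$. For large $k$, Theorem 3.8 applies with $\kappa=K3^{-k}$, and $1/(80\kappa)\ge2^{k-3}$. The comparison with $\sqrt R$ follows from (12).

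The last statement holds because $(\mathrm{LP}_k)$ and $z^0$ have encoding length polynomial in $k$. □

## 4. Illustrative examples

**Example 4.1.** The profile $\varphi(\rho)=|\rho|/(1+\rho^2)$ centers at every slope except zero, yet it has exponentially long trajectories. For any fixed $\varepsilon\in(0,1]$, the profile $\varphi(\rho)=\max\{0,\varepsilon-|\rho|\}$ does no centering when the barrier rises or falls steeply. Nevertheless, $\ell(\eta)$ is polynomially bounded for all its trajectories.

**Example 4.2.** Take unit gain in (3) and move the switch from slope $0$ to slope $\varepsilon\in(0,1]$:

$$\mu_\varepsilon=\max\{0,\ \varepsilon\|PXc\|-e^TPXc\}.$$

Since $\mu_\varepsilon\sigma\le\varepsilon^2\|u\|^2/4$, this is a descent rule. It uses no dual variables, objective bound or barrier parameter schedule. Theorem 3.5(b) gives $\ell(\eta)\le6nL/\varepsilon$ from every interior starting point. The same bound holds when $\mu_\varepsilon$ is added to (3).

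For $\mu_\varepsilon$, the factor $1/\varepsilon$ is necessary. Take $k=\max\{15,\lceil\log_2(1/\varepsilon)\rceil\}$ and $\kappa=2\varepsilon$ in Theorem 3.8. Then $\ell(1/2)\ge1/(160\varepsilon)$ on a problem for which $n$ and $L$ are both $O(\ln(2/\varepsilon))$.

## 5. Conclusion

For descent rules given by a locally Lipschitz profile, polynomial length depends only on whether the rule centers when the affine scaling and centering directions are orthogonal. The Sun–Liao switch turns off exactly there. Its worst-case length for halving the gap has order $\sqrt R$, up to an additive $O(n)$, the same as with no centering. With unit gain, any fixed positive margin $\varepsilon\le1$ in the switch gives length $O(nL/\varepsilon)$.

These results concern exact trajectories and polygonal paths that follow them. They give no iteration bound for uncorrected Euler steps, and we do not know whether the factor $n^2L^2$ in Theorem 3.5(a) is optimal.
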